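# A Short Proof That Language Models Approximate Solomonoff Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Mei argue that training a large language model (LLM) approximates the Solomonoff prior, and that its next-token prediction approximates Solomonoff induction. Their argument combines arithmetic coding, Elias codes, two lemmas on Turing machines, and several asymptotic estimates. We replace all of these by one fact: an open interval is tiled by its maximal dyadic subintervals. The training theorem follows on every universal machine, and the asymptotic formula for the computable predictor becomes an identity at every context length. We also prove, with an error bound, the comparison with Solomonoff's predictor that the original argument assumes. That comparison is false without normalization or without a condition on the loss, and we state it with both.

## 1 Introduction

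LLMs and Solomonoff induction [11] address the same task, predicting the next symbol of a sequence. Wan and Mei [14] connect them by building a computable prior $\overline M$ from a model $P_\theta$. Their training theorem says that $\overline M$ lies below the Solomonoff prior $M$ and moves toward it as the loss falls. Their inference theorem says that, for a sufficiently trained model and large $t$,

$$
M(x_{t+1}\mid x_{1:t})\;\approx\;\overline M(x_{t+1}\mid x_{1:t})\;\approx\;\frac{t^2}{4(t+1)^2}\,P_\theta(x_{t+1}\mid x_{1:t}), \tag{1}
$$

where the prefactor is then removed by normalization.

Most of their argument goes into estimating program lengths, although the theorems depend only on the total weight of the programs. We prescribe that weight first. Each string receives an interval of the desired length, the dyadic tiles of the interval serve as its programs, and the random seed numbers the tiles. No program length has to be estimated. This proves the training theorem and turns the second relation in (1) into an equality. Our programs are encoded differently from theirs but have the same outputs, and Section 4.3 recovers the results for their own formula for $\overline M$.

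The first relation in (1) is not proved in [14], and read literally it is false on every sequence (Appendix B). We prove it for the normalized predictors, which is the conclusion Wan and Mei draw. We take "sufficiently trained" to mean that the excess loss per token tends to zero. Appendix B shows that this hypothesis cannot in general be weakened.

## 2 Related Works

The closest work is [14], which builds on the view of language modeling as compression [2]. We know of no other proof of its theorems. Zenil et al. [15] dispute their interpretation, and report that a later formulation by Wan and Mei explicitly assumes that $\overline M$ is close to $M$. We make no such assumption. Grau-Moya et al. [3] train networks on the outputs of universal machines, and Li and Teng [7] bound the errors of predictors assumed close to a universal mixture.

Our tools are classical. Realizing weights by intervals of coin flips underlies Levin's representation of semimeasures [16] and exact sampling algorithms [4, 6]. The entropy argument in Section 4.2 is Solomonoff's [12, 5], and Ryabko and Hutter [10] study prediction under the decaying domination used there. The diagonal sequence in Appendix B is Putnam's [9, 13]. Our contribution is to show that these tools replace the construction of [14] and make its formula exact.

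## 3 Preliminaries

### 3.1 Large Language Models and Turing Machines

Let $\mathcal V$ be a finite vocabulary with at least two tokens. Fix an architecture whose weights $\theta$ are strings of $B$ bits. As with a finite-precision softmax, the next-token probabilities $P_\theta(a\mid x)$ are positive rationals, computable from $(\theta,x,a)$. The probability and the loss of $x=x_{1:t}$ are

$$
P_\theta(x)=\prod_{i=1}^{t}P_\theta(x_i\mid x_{1:i-1}),\qquad L_\theta(x)=-\log_2P_\theta(x).
$$

> **Definition 1 (Generation Function [14]).** For a prompt $x$ and a seed $s\ge1$, the finite string $g_\theta(x,s)$ is $x$ followed by the continuation that the model generates. It is computable from $(\theta,x,s)$.

A *prefix machine* is a partial computable map from binary programs to $\mathcal V^*$ whose domain is prefix-free. A machine $U$ of this kind is *universal* if every prefix machine $T$ has a header $m$ with $U(mp)=T(p)$ for all $p$. We write $\ell(p)$ for the length of $p$.

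### 3.2 Solomonoff Prior and Solomonoff Induction

Fix any universal $U$. The Solomonoff prior is

$$
M(x)=\sum_{p\,:\,U(p)\text{ begins with }x}2^{-\ell(p)} .
$$

This is the probability that a sequence of fair coin flips starts with a program whose output begins with $x$. Hence $0<M(x)\le1$ and $\sum_aM(xa)\le M(x)$. For any positive function $F$ on strings, put

$$
F(a\mid x)=\frac{F(xa)}{F(x)},\qquad F_{\rm norm}(a\mid x)=\frac{F(xa)}{\sum_{b\in\mathcal V}F(xb)} .
$$

Prefix machines are the convention of [14]. Textbooks [5, 8] use *monotone machines*: computably enumerable sets of (program, output) pairs in which prefix-comparable programs have prefix-comparable outputs. Universality and the probability $M$ are defined in the same way. Every prefix machine is monotone, so our bounds hold under either convention.

## 4 Main Results

### 4.1 Training as a Computable Approximation of the Solomonoff Prior

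> **Theorem 2 (Training).** There are a constant $c>0$, independent of $\theta$, and a prefix-free family of distinct programs $\overline f(x,s)$ with outputs $g_\theta(x,s)$ on $U$, such that for every $x$ of length $t\ge1$,
> $$\overline M(x):=\sum_{s=1}^\infty2^{-\ell(\overline f(x,s))}=\frac{c\,P_\theta(x)}{4^t\,t^2}. \tag{2}$$
> Moreover:
> 1. **Upper Bound:** $\overline M(x)\le M(x)$.
> 2. **Approximation:** The gap $M(x)-\overline M(x)$ strictly decreases whenever $L_\theta(x)$ does. Each bit of loss saved doubles $\overline M(x)/M(x)$.

The whole construction is in the following lemma.

**Lemma 3 (Tiling).** *Let $w(1),w(2),\dots$ be a computable sequence of positive rationals with sum at most $1$. There are a constant $c_w>0$, independent of $\theta$, and a prefix-free family of distinct programs $\overline f(x,s)$ with outputs $g_\theta(x,s)$ on $U$, such that for every $x$ of length $t\ge1$,*

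$$
\sum_{s=1}^\infty2^{-\ell(\overline f(x,s))}=c_w\,w(t)\,P_\theta(x)\le M(x).
$$

*Proof.* Identify a binary string $p$ with the dyadic interval $[0.p,\;0.p+2^{-\ell(p)})$. Call $p$ a *tile* of a nonempty open interval $I\subseteq(0,1)$ if $p$ lies inside $I$ and no proper prefix of $p$ does. Since $I$ is open, each of its points lies in exactly one tile, so

$$
\sum_{p\text{ a tile of }I}2^{-\ell(p)}=|I|. \tag{3}
$$

There are infinitely many tiles, because $I$ has no least point.

Order strings by length and then lexicographically. Starting at $0$, lay open intervals $I_x$ of lengths $w(t)P_\theta(x)$ end to end in this order. Their total length is $\sum_tw(t)\le1$. Their endpoints are computable rationals, so we can compute the $s$-th tile $p_{x,s}$ of $I_x$.

All these tiles are disjoint, so none is a prefix of another. Therefore $T(\theta\,p_{x,s})=g_\theta(x,s)$ defines a prefix machine, which reads $\theta$ and searches for the pair $(x,s)$ matching the rest of its input. Let $m$ be its header, and set

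$$
\overline f(x,s)=m\,\theta\,p_{x,s},\qquad c_w=2^{-\ell(m)-B}.
$$

The equality in the lemma is now (3). The inequality holds because each $\overline f(x,s)$ has an output beginning with $x$. ∎

*Proof of Theorem 2.* Taking $w(t)=4^{-t}t^{-2}$ gives (2) and part 1. Part 2 follows because $P_\theta(x)=2^{-L_\theta(x)}$, while $c$ and $M$ do not depend on $\theta$. ∎

*Remark.* Wan and Mei build the model into the universal machine, which corresponds to $c=1$. The same is possible here. Since $\sum_t4^{-t}t^{-2}<1/2$, every tile begins with $0$. Setting $U_\theta(0p)=T(\theta0p)$ and $U_\theta(1p)=U(p)$ gives a universal machine on which the tiles themselves are the programs.

### 4.2 Inference as a Computable Approximation of Solomonoff Induction

Let the data $X_1,X_2,\dots$ have any distribution $\mu$, not necessarily computable. For a next-token predictor $Q$, let $Q(x)$ be the product of its predictions along $x$. Its *excess loss* on $n$ tokens is

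$$
D_n(Q)=\mathbb E\ln\frac{\mu(X_{1:n})}{Q(X_{1:n})},
$$

which is its expected log loss minus the least possible expected log loss. We compare two predictors after $t$ tokens by the total variation distance

$$
d_t(Q,R)=\tfrac12\sum_{a\in\mathcal V}\bigl|Q(a\mid X_{1:t})-R(a\mid X_{1:t})\bigr| .
$$

> **Theorem 4 (Inference).**
> 1. For every context $x$ of length $t\ge1$ and every token $a$,
> $$\overline M(a\mid x)=\frac{t^2}{4(t+1)^2}\,P_\theta(a\mid x),\qquad \overline M_{\rm norm}(a\mid x)=P_\theta(a\mid x).$$
> 2. There is a constant $C$, independent of $\theta$, $\mu$ and $n\ge1$, such that
> $$\sum_{t=0}^{n-1}\mathbb E\,d_t(M_{\rm norm},P_\theta)^2\le2D_n(P_\theta)+2\ln n+C. \tag{4}$$
> Thus, if $D_n(P_\theta)/n\to0$, the mean squared distance over the first $n$ positions tends to zero.
> 3. For the monotone prior, (4) holds without the term $2\ln n$. If in addition $D_n(P_\theta)$ is bounded, then $d_t(M_{\rm norm},P_\theta)\to0$ almost surely.

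*Proof.* **Part 1.** Divide (2) at $xa$ by (2) at $x$. The prefactor does not depend on $a$, so normalization removes it.

**Part 2.** Pinsker's inequality [1, Lemma 11.6.1] states that distributions $u,v$ at total variation distance $d$ satisfy $\mathrm{KL}(u\|v):=\sum_au_a\ln(u_a/v_a)\ge2d^2$. Expanding the logarithm in $D_n$ token by token therefore gives, for every $Q$,

$$
D_n(Q)=\sum_{t<n}\mathbb E\,\mathrm{KL}\bigl(\mu(\cdot\mid X_{1:t})\,\big\|\,Q(\cdot\mid X_{1:t})\bigr)\ge2\sum_{t<n}\mathbb E\,d_t(\mu,Q)^2. \tag{5}
$$

Normalizing $M$ can only increase its conditionals. So Lemma 3 with $w(t)=1/(2t^2)$ gives a constant $C$ with

$$
M_{\rm norm}(x_{1:n})\ge M(x_{1:n})\ge e^{-C}n^{-2}P_\theta(x_{1:n}). \tag{6}
$$

The triangle inequality gives $d_t(M_{\rm norm},P_\theta)^2\le2d_t(\mu,M_{\rm norm})^2+2d_t(\mu,P_\theta)^2$. Applying (5) and then (6),

$$
\sum_{t<n}\mathbb E\,d_t(M_{\rm norm},P_\theta)^2\le D_n(M_{\rm norm})+D_n(P_\theta)\le2D_n(P_\theta)+2\ln n+C .
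$$

**Part 3.** Nest the intervals. Start from $J_\varnothing=(0,1)$, and cut each $J_x$ into consecutive open intervals $J_{xa}$ of lengths $P_\theta(xa)$. Two of these intervals meet only if their strings are prefix-comparable. Hence the pairs $(\theta p,x)$, with $p$ a tile of $J_x$, form a monotone machine. By (3), inequality (6) now holds without the factor $n^{-2}$, which removes $2\ln n$ from (4). If $D_n(P_\theta)$ is bounded, then $\sum_td_t(M_{\rm norm},P_\theta)^2$ has finite expectation, so its terms tend to zero almost surely. ∎

> **Takeaway:** One lemma gives both relations in (1). The weights $4^{-t}t^{-2}$ give the exact prefactor, and the weights $1/(2t^2)$ give the comparison with Solomonoff's predictor.

### 4.3 Recovering the Original Computable Prior

After idealizing their code lengths, Wan and Mei calculate with the expression

$$
\widetilde M(x)=\frac{\pi^2}{6}\cdot\frac{2^{-k(x)}}{t^2\,k(x)^2},\qquad k(x)=2t+L_\theta(x).
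$$

Our results carry over to it directly.

**Corollary 5.** *The value $\widetilde M(x)$ strictly increases as $L_\theta(x)$ falls, and $c\,\widetilde M(x)\le M(x)$, with $c=1$ on $U_\theta$. For every context $x$ of length $t\ge1$,*

$$
0\le\frac{t^2}{4(t+1)^2}P_\theta(a\mid x)-\widetilde M(a\mid x)\le\frac1t .
$$

*Proof.* Write $k=k(x)\ge2t$. The expression for $\widetilde M$ decreases in $k$, and by (2),

$$
c\,\widetilde M(x)=\frac{\pi^2}{6k^2}\,\overline M(x)\le M(x).
$$

Put $q=P_\theta(a\mid x)$ and $h=k(xa)-k=2+\log_2(1/q)$. Then $\widetilde M(a\mid x)=\overline M(a\mid x)\,k^2/(k+h)^2$, so the relative error lies between $0$ and $2h/k\le h/t$. Finally, $\overline M(a\mid x)\le q/4$ and $qh\le3$. ∎

The values $\overline M(a\mid x)$ sum over $a$ to at least $1/16$, so we also get $\widetilde M_{\rm norm}(a\mid x)=P_\theta(a\mid x)+O(1/t)$ uniformly. The two convergence statements of Theorem 4 therefore also hold for the distance between $M_{\rm norm}$ and $\widetilde M_{\rm norm}$.

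## 5 Conclusion

Using every dyadic tile of an interval as a program removes all code-length estimates from the link between LLMs and the Solomonoff prior. The training theorem becomes the comparison of a sum with one of its subsums, and the inference formula becomes a single division. The same construction, combined with Pinsker's inequality, bounds the distance to Solomonoff's normalized predictor in terms of the model's excess loss.

## References

1. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
2. G. Delétang et al. Language modeling is compression. *ICLR*, 2024. arXiv:2309.10668.
3. J. Grau-Moya et al. Learning universal predictors. *ICML*, 2024.
4. T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inform. Theory* 43, 1997.
5. M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.
6. D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*. Academic Press, 1976.
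7. Q. Li and S.-H. Teng. Approximate Solomonoff induction: On the robustness of learned universal predictors. arXiv:2610.29289, 2026.
8. M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, 2008.
9. H. Putnam. "Degree of confirmation" and inductive logic. In *The Philosophy of Rudolf Carnap*. Open Court, 1963.
10. D. Ryabko and M. Hutter. Predicting non-stationary processes. *Applied Mathematics Letters* 21, 2008.
11. R. J. Solomonoff. A formal theory of inductive inference, I and II. *Information and Control* 7, 1964.
12. R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24, 1978.
13. T. F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.
14. J. Wan and L. Mei. Large language models as computable approximations to Solomonoff induction. arXiv:2505.15784, 2025.
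15. H. Zenil, A. Uthamacumaran, and L. Ozelim. Large language models are Shannon lossy compressors not Solomonoff induction estimators. arXiv:2601.05280, 2026.
16. A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys* 25(6), 1970.

## Appendix

### A Limitations

The symbol $\approx$ and the phrase "sufficiently trained" are not defined in [14], so parts 2 and 3 of Theorem 4 are our formalization of them. For the prefix prior we prove convergence on average over positions. We prove almost sure convergence only for the monotone prior.

The constant $C$ includes $B\ln2$, so (4) is informative only for long sequences. As in [14], nothing is specific to transformers, and nothing shows that gradient descent achieves a small excess loss.

### B Why the Qualifications Are Needed

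The proofs above do not use this appendix. It shows that several stronger readings of (1) are false.

**Normalization is needed.** By (2) and (6), $M(x_{1:t})/\overline M(x_{1:t})\ge4^te^{-C}/c$. Hence on every infinite sequence, for every model and every universal machine,

$$
\limsup_{t\to\infty}\frac{M(x_{t+1}\mid x_{1:t})}{\overline M(x_{t+1}\mid x_{1:t})}\ge4 .
$$

The two ends of (1) are therefore never asymptotically equivalent. The same bound explains why the training theorem asserts a shrinking gap and not a vanishing one.

**Rounded code lengths do not give the formula.** With exact Elias gamma lengths, the seeds contribute $\sum_s2^{-2\lfloor\log_2s\rfloor-1}=1$. The total weight of the programs of [14] for a string is then an integer power of two, and so is every ratio of such weights. For the uniform model on three tokens, the right side of (1) tends to $1/12$, which is not a limit of powers of two. One must either change the encoding, as in Theorem 2, or idealize the lengths, as in Corollary 5.

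**Agreement fails on some sequence.** Given a model, let $x_{t+1}$ be the first token of least probability after $x_{1:t}$, so that $P_\theta(x_{t+1}\mid x_{1:t})\le1/2$. This sequence is computable. A program of $2\log_2n+O(1)$ bits prints its first $n$ tokens, and so

$$
M_{\rm norm}(x_{1:n})\ge M(x_{1:n})=\Omega(n^{-2}).
$$

This forces $\limsup_tM_{\rm norm}(x_{t+1}\mid x_{1:t})=1$, since otherwise the product would decay exponentially. Along this sequence, $\limsup_td_t(M_{\rm norm},P_\theta)\ge1/2$.

**The loss condition is needed.** Suppose that the conditionals of $\mu$ are computable positive rationals, and that $P_\theta(a\mid x)\ge\delta>0$ for all $a$ and $x$. We show that if the left side of (4) is $o(n)$, then $D_n(P_\theta)=o(n)$.

Applying (4) with $\mu$ itself as the model gives $\sum_{t<n}\mathbb E\,d_t(M_{\rm norm},\mu)^2=O(\ln n)$. By the triangle inequality, $\sum_{t<n}\mathbb E\,d_t(\mu,P_\theta)^2=o(n)$. For distributions $u,v$ at total variation distance $d$ with every $v_a\ge\delta$, the inequality $\ln z\le z-1$ gives

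$$
\mathrm{KL}(u\|v)\le\sum_a\frac{(u_a-v_a)^2}{v_a}\le\frac{4d^2}{\delta}.
$$

The equality in (5) now yields $D_n(P_\theta)=o(n)$. For such sources and models, the hypothesis in part 2 of Theorem 4 is thus both necessary and sufficient.
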